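# For which sample sizes is Eaton's Markov chain irreducible?

Claude

*Autonomous unpublished manuscript*

A statistical model, an improper prior $\nu$ with $\sigma$-finite marginal and a sample size $n$ determine Eaton's Markov chain, up to the choice of a version of the posterior. Hobert, Tan and Liu [*Bernoulli* **13** (2007) 641–652] characterized the models for which *every* version is $\nu$-irreducible. Once their condition fails, it fails for all larger samples. We show that no condition with this property can characterize the existence of *one* irreducible version, which is what applications require. For every set $S$ of positive integers, we construct a location family on the line, with bounded singular errors and Lebesgue prior, whose chain has an irreducible version exactly when $n\in S$. The error distribution function can be arbitrarily close to Lipschitz, whereas a Lipschitz one gives irreducibility for all $n$. We also determine which pairs of sets can occur as the sample sizes at which every version, and some version, is irreducible.

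## 1. Introduction

Let $P(\mathrm dx|\theta)$ be a statistical model with Polish sample space $\mathsf X$ and Polish parameter space $\Theta$, and let $\nu$ be a $\sigma$-finite prior with $\nu(\Theta)=\infty$. For $n\in\mathbb N=\{1,2,\dots\}$, write $P_n(\cdot|\theta)$ for the law of $n$ i.i.d. observations, and put
$$M_n(\mathrm dx)=\int_\Theta P_n(\mathrm dx|\theta)\,\nu(\mathrm d\theta).$$
We always assume that $M_1$ is $\sigma$-finite. Then so is $M_n$, and there is a formal posterior, that is, a Markov kernel $Q_n$ with $Q_n(\mathrm d\theta|x)M_n(\mathrm dx)=P_n(\mathrm dx|\theta)\nu(\mathrm d\theta)$. Eaton's Markov chain has the $\nu$-reversible transition function
$$R_n(\theta,\mathrm d\eta)=\int_{\mathsf X^n}Q_n(\mathrm d\eta|x)\,P_n(\mathrm dx|\theta).$$
Changing $Q_n$ on an $M_n$-null set produces another *version* of $R_n$.

Eaton [2] proved that local-$\nu$-recurrence of this chain makes $\nu$ strongly admissible: the posterior mean of each bounded function of $\theta$ is almost-$\nu$-admissible under squared error loss. The usual way to apply his theorem begins with irreducibility. Given a non-zero $\sigma$-finite measure $\varphi$, a version is *$\varphi$-irreducible* if, for every $\theta$ and every $B$ with $\varphi(B)>0$, we have $R_n^m(\theta,B)>0$ for some $m\in\mathbb N$. For a $\nu$-irreducible version, local-$\nu$-recurrence is the same as ordinary recurrence (Eaton, Hobert and Jones [3]).

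Hobert, Tan and Liu [6] identified the following obstruction to irreducibility. Subsets of $\mathsf X^n$ and $\Theta$ are taken to be Borel, and $\overline C$ is the complement of $C$.

**Definition 1.** *A* splitting at sample size $n$ *is a pair of sets $A\subset\mathsf X^n$ and $C\subset\Theta$ such that $C\neq\emptyset$, $\nu(\overline C)>0$, $P_n(A|\theta)=1$ for all $\theta\in C$, and $P_n(A|\theta)=0$ for $\nu$-a.e. $\theta\in\overline C$. It is* essential *if $\nu(C)>0$.*

**Theorem 1** (Hobert, Tan and Liu [6], Theorem 4). *Every version of $R_n$ is $\nu$-irreducible if and only if there is no splitting at sample size $n$.*

Those authors point out that a single irreducible version is enough for applications, and that one often exists in spite of a splitting. It is therefore natural to look for an improvement of Theorem 1 that covers the second of the two sets
$$S_{\rm all}=\{n:\text{every version of }R_n\text{ is }\nu\text{-irreducible}\},$$
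$$S_{\rm some}=\{n:\text{some version of }R_n\text{ is }\nu\text{-irreducible}\}.$$

If $(A,C)$ is a splitting at sample size $n$, then $(A\times\mathsf X,C)$ is one at sample size $n+1$. Hence $S_{\rm all}$ is an *initial segment*: it is $\emptyset$, $\mathbb N$ or $\{1,\dots,a\}$ for some $a$. One might expect the same of $S_{\rm some}$, because more data sharpen the posterior and should make it harder for the chain to move. Our main result shows that $S_{\rm some}$ is arbitrary, even in one-dimensional location problems. Unless another measure is named, "singular" refers to Lebesgue measure.

**Theorem 2.** *Let $S$ be any subset of $\mathbb N$, and let $\omega:(0,1]\to[1,\infty)$ satisfy $\omega(h)\to\infty$ as $h\to0$. There is a singular probability measure $\mu$ with support $[0,1]$ and*
$$\mu([z,z+h])\le 5h\,\omega(h),\qquad z\in\mathbb R,\ 0<h\le1,\tag{1}$$
*for which the following hold. Let $X_i=\theta+Z_i$, where the $Z_i$ are i.i.d. with law $\mu$, and let $\nu$ be Lebesgue measure on $\mathbb R$.*

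1. *If $n\in S$, then $R_n$ has a $\nu$-irreducible version. For this version, $R_n^2(\theta,\cdot)$ is non-singular for every $\theta$.*
2. *If $n\notin S$, then no version of $R_n$ is $\varphi$-irreducible for any $\varphi$.*
3. *For every $n$, the chain is locally-$\nu$-recurrent and there is no essential splitting.*

For instance, there is a location family whose chain has an irreducible version exactly when the sample size is prime. Thus $S_{\rm some}$ cannot be described by the absence of any obstruction that persists when an observation is added. The regularity in Theorem 2 cannot be improved: if $\mu$ has an absolutely continuous component, and in particular if (1) holds with a bounded $\omega$, then $S_{\rm all}=\mathbb N$ (Example 1).

The next result says precisely how much $S_{\rm all}$, the set determined by Theorem 1, reveals about $S_{\rm some}$.

**Theorem 3.** *Let $S_0\subset S_1\subset\mathbb N$. There are a model and an improper prior, with $M_1$ $\sigma$-finite, such that $S_{\rm all}=S_0$ and $S_{\rm some}=S_1$ if and only if either $S_0=\emptyset$ or both $S_0$ and $S_1$ are initial segments.*

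Apart from [6], the closest earlier work is that of Berti, Pratelli and Rigo [1] on two-component Gibbs samplers, which correspond to proper priors. In our terminology, they showed that the absence of an essential splitting is equivalent to the strong law of large numbers for the stationary chain. When the joint law has a density with respect to a product measure, it is also equivalent to ergodicity on a set of full measure. Their condition, too, holds on an initial segment of sample sizes. We know of no earlier example in which an additional observation restores irreducibility.

The construction uses two classical ideas. One is that of Riesz products and the related infinite product measures (Kakutani [8]; Graham and McGehee [5]). The other is that functions which are not translates of each other can share all autocorrelations up to a given order (see Jaming and Kolountzakis [7]). Our $\mu$ is a mixture. For each $n\ge2$ in $S$, it contains two components that cannot be told apart from $n$ observations with unknown location. The posterior may then mistake one component for the other. The new step is to tune the pair so that this mistake cancels a block of Fourier coefficients at sample size $n$, while one of those coefficients survives at every sample size outside $S$.

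Section 2 reduces irreducibility, for such mixtures, to a question about convolutions on the circle. Section 3 proves Theorem 2 and the necessity half of Theorem 3. Section 4 gives two examples, the second of which completes the proof of Theorem 3.

## 2. A characterization of irreducibility for a class of location models

In this section, $\nu$ is Lebesgue measure and $X_i=\theta+Z_i$, where the errors have a law $\mu$ on $[0,1)$. Then $M_1=\nu$. Let
$$D=(Z_2-Z_1,\dots,Z_n-Z_1),$$
which is a function of the sample. Under $P_n(\mathrm dx|\theta)\,\mathrm d\theta$, the pair $(X_1,Z)$ has measure $\nu\otimes\mu^n$. One version of the posterior therefore subtracts from $X_1$ a draw from the conditional law of $Z_1$ given $D$.

The corresponding version of $R_n$ is a random walk. Its step distribution $\rho_n$ is the law of $Z_1-Z_1'$, where $Z_1$ and $Z_1'$ are conditionally i.i.d. given $D$. This distribution is symmetric and is carried by $(-1,1)$. We begin with some standard facts about random walks, adapted to allow for different versions.

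**Proposition 1.**

1. *If some convolution power $\rho_n^{*m}$ is non-singular, then the random walk version of $R_n$ is $\nu$-irreducible.*
2. *If all the powers are singular, then no version of $R_n$ is $\varphi$-irreducible for any $\varphi$.*
3. *Every version is locally-$\nu$-recurrent. If $\rho_n$ has no atoms, there is no essential splitting at sample size $n$.*

**Proof.** Write $R$ for the random walk version. Suppose that $\rho_n^{*m}\ge g(z)\,\mathrm dz$, where $g\ge0$ is bounded and has positive integral. By symmetry, $\rho_n^{*2m}$ dominates the measure with density $\int g(z+u)g(u)\,\mathrm du$. This density is continuous and positive at $0$, so its convolution powers are positive on intervals that exhaust $\mathbb R$. Part 1 follows.

Now suppose that all the powers are carried by a null set $N$, and let $\tilde R$ be any version. By Proposition 2 of [6], $\tilde R(\theta,\cdot)=R(\theta,\cdot)$ for $\theta$ outside a null set $B_0$. Since $\nu R=\nu$, almost every $\theta$ lies outside $B_0$ and satisfies $R^m(\theta,B_0)=0$ for all $m$. For such $\theta$, induction gives $\tilde R^m(\theta,\cdot)=R^m(\theta,\cdot)$, and these measures are carried by $\theta+N$. If $\tilde R$ were $\varphi$-irreducible, then $\varphi$ would be carried by $\theta+N$ for almost every $\theta$. But $\int\varphi(\theta+N)\,\mathrm d\theta=0$ by Fubini's theorem. This proves part 2.

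Local-$\nu$-recurrence holds if, for each bounded interval $I$, the form
$$\iint(g(\theta)-g(\eta))^2R(\theta,\mathrm d\eta)\,\mathrm d\theta$$
has infimum zero over bounded, square-integrable $g\ge 1_I$ (Eaton *et al.* [4], Theorems 2.2 and 2.4). The form does not depend on the version. For $g(\theta)=\min\{1,(2-|\theta|/K)^+\}$, it is at most $(4K+2)/K^2$, which tends to zero as $K\to\infty$.

Finally, in any model and for any version, a splitting $(A,C)$ satisfies
$$\int_C R_n(\theta,\overline C)\,\nu(\mathrm d\theta)\le\int_AQ_n(\overline C|x)\,M_n(\mathrm dx)=\int_{\overline C}P_n(A|\theta)\,\nu(\mathrm d\theta)=0.\tag{2}$$
In the present model, (2) and symmetry show that $C+h=C$ up to a null set for $\rho_n$-a.e. $h$. Such $h$ form a closed subgroup of $\mathbb R$. If $\rho_n$ has no atoms, this subgroup is uncountable and so equals $\mathbb R$. Then $1_C$ is almost everywhere constant, and the splitting is not essential. □

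We next describe the components of our error laws. Identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$, and let $\mathcal F_d$ be the set of strictly positive Lipschitz probability densities on $\mathbb T^d$. The space $\mathbb T^0$ is a single point. Fix integers $q_k\ge2^k$, and put $N_0=1$ and $N_k=q_1\cdots q_k$.

**Definition 2.** *For $F\in\mathcal F_d$, let $U_1,U_2,\dots$ be i.i.d. with density $F$. Then $\Lambda_F$ is the law on $\mathbb T^d$ of*
$$\sum_{k\ge1}\lfloor q_kU_k\rfloor/N_k,$$
*where the integer part is taken in each coordinate.*

Suppose that $\Gamma$ and $\Gamma'$ are probability measures on $\mathbb T\times\mathbb T^{d-1}$ with the same second marginal. We write $\Gamma\bowtie\Gamma'$ for the law of $(Y,Y',V)$, where $(Y,V)$ has law $\Gamma$, $(Y',V)$ has law $\Gamma'$, and $Y$ and $Y'$ are conditionally independent given $V$. The symbol $\approx$ denotes mutual absolute continuity. The following lemma is proved in the Appendix.

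**Lemma 1.** *Let $F,G\in\mathcal F_d$, where $d\ge1$.*

1. *$\Lambda_F$ has full support and no atoms. It is Lebesgue measure if $F\equiv1$. If $F\ne G$, then $\Lambda_F\perp\Lambda_G$.*
2. *If $p$ is a marginal of $F$, then $\Lambda_p$ is the corresponding marginal of $\Lambda_F$.*
3. *If $L$ is an integer matrix with determinant $\pm1$, then the image of $\Lambda_F$ under $L$ is equivalent to $\Lambda_{F\circ L^{-1}}$.*
4. *If $d=1$, then $\Lambda_F*\Lambda_G\approx\Lambda_{F*G}$.*
5. *If $F(y,v)$ and $G(y,v)$ have the same marginal $p(v)$ on $\mathbb T^{d-1}$, then $\Lambda_F\bowtie\Lambda_G\approx\Lambda_E$, where $E(y,y',v)=F(y,v)G(y',v)/p(v)$.*

Let $\Omega$ be a finite or countable set. Take densities $f_s\in\mathcal F_1$ and weights $w_s>0$, $s\in\Omega$, with $\sum_sw_s=1$. Our error law is
$$\mu=\sum_{s\in\Omega}w_s\Lambda_{f_s},\tag{3}$$
regarded as a measure on $[0,1)\subset\mathbb R$.

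For $\sigma\in\Omega^n$ and $v=(v_2,\dots,v_n)\in\mathbb T^{n-1}$, put $v_1=0$ and define
$$F_\sigma(y,v)=\prod_{i=1}^nf_{\sigma_i}(y+v_i),\qquad p_\sigma(v)=\int_{\mathbb T}F_\sigma(y,v)\,\mathrm dy.$$
Call $\sigma,\tau\in\Omega^n$ *matched* if $p_\sigma=p_\tau$. When $n=1$, all pairs are matched. For a matched pair, set
$$E_{\sigma\tau}(y,y',v)=\frac{F_\sigma(y,v)F_\tau(y',v)}{p_\sigma(v)},\qquad r_{\sigma\tau}(h)=\iint E_{\sigma\tau}(y,y-h,v)\,\mathrm dy\,\mathrm dv.$$
Let $\mathcal K_n\subset\mathcal F_1$ be the set of all the densities $r_{\sigma\tau}$ so obtained.

**Theorem 4.** *If $\mu$ is given by (3), then $\rho_n$ has no atoms. Moreover, $\rho_n^{*m}$ is non-singular if and only if $r_1*\cdots*r_m\equiv1$ for some $r_1,\dots,r_m\in\mathcal K_n$.*

**Proof.** Put $Y=Z_1$ and $V=D\bmod1$, and let $\Gamma$ be the law of $(Y,V)$. By Definition 2, $\Lambda_{f_{\sigma_1}}\otimes\cdots\otimes\Lambda_{f_{\sigma_n}}$ is the measure associated with the product density. Part 3 of Lemma 1 therefore gives
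$$\Gamma\approx\Gamma_0:=\sum_{\sigma\in\Omega^n}w_\sigma\Lambda_{F_\sigma},\qquad w_\sigma=\prod_iw_{\sigma_i}.$$
Let $u>0$ be the density of $\Gamma$ with respect to $\Gamma_0$, and let $u_0(v)$ be its conditional mean under $\Gamma_0$ given $V=v$. Then $\Gamma\bowtie\Gamma$ has the positive density $u(y,v)u(y',v)/u_0(v)$ with respect to $\Gamma_0\bowtie\Gamma_0$.

The $V$-marginal of $\Lambda_{F_\sigma}$ is $\Lambda_{p_\sigma}$. Two such marginals are equal for matched tuples and mutually singular otherwise. Thus, under the mixture $\Gamma_0$, the value of $V$ determines the matching class of $\sigma$, and the conditional weights within that class are proportional to $w_\sigma$. Writing $W_\sigma$ for the total weight of the class of $\sigma$, we obtain
$$\Gamma\bowtie\Gamma\ \approx\ \sum_{\sigma,\tau\ \rm matched}\frac{w_\sigma w_\tau}{W_\sigma}\,\Lambda_{F_\sigma}\bowtie\Lambda_{F_\tau}\ \approx\ \sum_{\sigma,\tau\ \rm matched}\frac{w_\sigma w_\tau}{W_\sigma}\,\Lambda_{E_{\sigma\tau}}.\tag{4}$$

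The definition of $\rho_n$ conditions on $D$ rather than on $V$. Knowing $D$ is the same as knowing $V$ and the finite-valued variable $\kappa(Y,V)=\{i:Y+V_i\ge1\}$, where the addition is in $\mathbb R$. Hence the law of $(Z_1,Z_1',V)$ has density
$$\frac{1\{\kappa(y,v)=\kappa(y',v)\}}{\Pr(\kappa(Y,V)=\kappa(y,v)\mid V=v)}$$
with respect to $\Gamma\bowtie\Gamma$. It is thus equivalent to the restriction of (4) to the set where $\kappa(y,v)=\kappa(y',v)$. This set contains $(0,1/2)^{n+1}$, so every $\Lambda_{E_{\sigma\tau}}$ gives it positive mass.

By parts 2 and 3 of Lemma 1, the image of $\Lambda_{E_{\sigma\tau}}$ under $(y,y',v)\mapsto y-y'$ is equivalent to $\Lambda_{r_{\sigma\tau}}$. The image $\bar\rho_n$ of $\rho_n$ on $\mathbb T$ therefore satisfies
$$\bar\rho_n\approx\sum_{\sigma,\tau\ \rm matched}\gamma_{\sigma\tau},\qquad 0\ne\gamma_{\sigma\tau}\ll\Lambda_{r_{\sigma\tau}},$$
for some finite measures $\gamma_{\sigma\tau}$. In particular, $\rho_n$ has no atoms.

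Convolution preserves absolute continuity. By part 4 of Lemma 1, $\bar\rho_n^{*m}$ is equivalent to a countable sum of non-zero measures, each absolutely continuous with respect to some $\Lambda_{r_1*\cdots*r_m}$, and every choice of $r_1,\dots,r_m\in\mathcal K_n$ occurs. By part 1, such a term is absolutely continuous if $r_1*\cdots*r_m\equiv1$ and singular otherwise. The result follows, since a measure on $\mathbb R$ is singular exactly when its image on $\mathbb T$ is. □

For these mixtures, the phenomenon in Theorem 2 cannot be seen in a single step of the chain.

**Proposition 2.** *If $\mu$ is given by (3) and $\rho_n$ is non-singular, then $\rho_k$ is non-singular for every $k\le n$.*

**Proof.** Choose a matched pair with $r_{\sigma\tau}\equiv1$. Let $(Y,Y',V)$ have density $E_{\sigma\tau}$, so that $H=Y-Y'$ is uniform on $\mathbb T$. Define the densities $u_i(h)=\int f_{\sigma_i}(z)f_{\tau_i}(z-h)\,\mathrm dz$. The change of variables $z_i=y+v_i$ shows that $p_\sigma(V)/\prod_iu_i(H)$ has mean $1$. By Jensen's inequality,
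$$\int p_\sigma\log p_\sigma+\sum_{i=1}^n\int(-\log u_i)\le0.$$
Each term on the left is non-negative and vanishes only for a uniform density. Hence $p_\sigma=p_\tau\equiv1$ and $u_i\equiv1$ for all $i$. The first $k$ entries of $\sigma$ and $\tau$ then form a matched pair whose density in $\mathcal K_k$ is $\prod_{i\le k}u_i\equiv1$. Now apply Theorem 4. □

*Remark 1.* The two steps in part 1 of Theorem 2 are therefore optimal within the class (3). We do not know whether Proposition 2 extends to arbitrary error laws.

## 3. Sample sizes at which Eaton's Markov chain is irreducible

Write $e(t)=\exp(2\pi\mathrm it)$ and $\hat f(l)=\int_{\mathbb T}f(t)e(-lt)\,\mathrm dt$. Suppose that the $f_s$ are trigonometric polynomials. For $\sigma\in\Omega^n$, define
$$a_\sigma(l,v)=\int_{\mathbb T}F_\sigma(y,v)e(-ly)\,\mathrm dy=\sum_{l_1+\cdots+l_n=l}\ \prod_{i=1}^n\hat f_{\sigma_i}(l_i)\,e(l_iv_i).\tag{5}$$
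Then $p_\sigma=a_\sigma(0,\cdot)$, and for a matched pair,
$$\hat r_{\sigma\tau}(l)=\int_{\mathbb T^{n-1}}\frac{a_\sigma(l,v)\,\overline{a_\tau(l,v)}}{p_\sigma(v)}\,\mathrm dv,\tag{6}$$
where the bar denotes complex conjugation. Distinct tuples in (5) give distinct characters of $\mathbb T^{n-1}$. This has two consequences.

**(F1)** The tuples $\sigma$ and $\tau$ are matched if and only if $\prod_i\hat f_{\sigma_i}(l_i)=\prod_i\hat f_{\tau_i}(l_i)$ whenever $\sum_il_i=0$.

**(F2)** We have $\hat r_{\sigma\sigma}(l)>0$ if some tuple with $\sum_il_i=l$ satisfies $\prod_i\hat f_{\sigma_i}(l_i)\ne0$. Otherwise, $\hat r_{\sigma\sigma}(l)=0$.

When $\sigma\ne\tau$, there can be cancellation in (6). The next lemma arranges for it to occur at a prescribed sample size. In the lemma, $\Omega=\{+,-\}$, and $+^k$ and $-^k$ are the two constant tuples of length $k$.

**Lemma 2.** *For each $n\ge2$, there are trigonometric polynomials $g_n^+,g_n^-\in\mathcal F_1$, with values in $[1/2,3/2]$, such that the following hold with $f_\pm=g_n^\pm$.*

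1. *The coefficients $\hat g_n^\pm(1)$ and $\hat g_n^\pm(2)$ are non-zero, and $\max_{l\ne0}|\hat g_n^\pm(l)|=1/(8n^2+8)$.*
2. *The tuples $+^k$ and $-^k$ are matched if and only if $k\le n$.*
3. *If $k<n$, then $\hat r_{+^k,-^k}(1)\ne0$.*
4. *$\hat r_{+^n,-^n}(l)=0$ whenever $1\le|l|\le2n$.*

**Proof.** Fix an integer $B>2n^2+4n$. For $1\le j\le2n$, define
$$b_{ji}=B^{(j-1)(n-1)+i}\quad(1\le i<n),\qquad b_{jn}=j-\sum_{i<n}b_{ji},$$
so that $b_{j1}+\cdots+b_{jn}=j$. If an integer combination of distinct powers of $B$ vanishes, and its coefficients are smaller than $B$ in absolute value, then all the coefficients vanish. In particular, the integers $0,\pm1,\pm2,\pm b_{ji}$ are distinct. Call this set of frequencies $\mathcal L$.

We first classify the short sums in $\mathcal L$. Let $(l_1,\dots,l_k)\in\mathcal L^k$ have sum $l$, where $k\le n$ and $|l|\le2n$. Let $x_{ji}$ be the number of entries equal to $b_{ji}$ minus the number equal to $-b_{ji}$. Let $x_0$ be the sum of the entries that lie in $\{0,\pm1,\pm2\}$. Then
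$$\Big(x_0-l+\sum_jjx_{jn}\Big)+\sum_j\sum_{i<n}(x_{ji}-x_{jn})\,b_{ji}=0.$$
All the coefficients are at most $2n^2+4n$ in absolute value, so $x_{j1}=\cdots=x_{jn}$ for every $j$. Since $\sum_{j,i}|x_{ji}|\le k\le n$, there are only two possibilities:

- All the $x_{ji}$ vanish and $x_0=l$. We call such a tuple *balanced*.
- We have $k=n$ and, for some $j$, the tuple is a permutation of $\pm(b_{j1},\dots,b_{jn})$, with $l=\pm j$.

Put $\varepsilon=1/(8n^2+8)$. For $\delta\in(0,\varepsilon]$ and $c\in[0,\varepsilon]^{2n}$, to be chosen below, let
$$g_n^\pm(t)=1+2\delta\cos(2\pi t)+2\delta\cos(4\pi t)+2\sum_{j=1}^{2n}\Big(\varepsilon\sum_{i<n}\cos(2\pi b_{ji}t)\pm c_j\cos(2\pi b_{jn}t)\Big).$$
There are $4n^2+4$ non-zero frequencies in $\mathcal L$, so the corresponding Fourier coefficients have absolute sum at most $1/2$. This gives the stated range of values, and part 1 is clear.

A balanced tuple has an even number of entries among the $\pm b_{jn}$. It therefore contributes the same term to (5) for $g_n^+$ as for $g_n^-$. When $k\le n$, all tuples with sum $0$ are balanced, so $+^k$ and $-^k$ are matched. When $k<n$, all tuples with sum $1$ are balanced as well. In that case $\hat r_{+^k,-^k}(1)=\hat r_{+^k,+^k}(1)$, which is positive by (F2) applied to $(1,0,\dots,0)$. This proves part 3.

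Now take $k=n$, and write $p=p_{+^n}$ and $r=r_{+^n,-^n}$. For $1\le j\le2n$, the classification gives
$$a_{\pm^n}(j,v)=\alpha_j(v)\pm c_j\beta_j(v),$$
where $\alpha_j$ is the contribution of the balanced tuples and
$$\beta_j(v)=\varepsilon^{n-1}\sum_{\pi}e\Big(\sum_{i=1}^nb_{j\pi(i)}v_i\Big).$$
The outer sum runs over the permutations of $\{1,\dots,n\}$. A balanced tuple with sum $j\neq0$ has an entry in $\{\pm1,\pm2\}$. This observation, Parseval's identity and the bounds on $g_n^\pm$ give, respectively,
$$|\alpha_j|\le4n\delta(3/2)^{n-1},\qquad\int|\beta_j|^2=n!\,\varepsilon^{2n-2},\qquad2^{-n}\le p\le(3/2)^n.\tag{7}$$

The functions $g_n^\pm$ are even, so $r$ is even and $\hat r$ is real. Taking real parts in (6), we find
$$\hat r(-j)=\hat r(j)=\Psi_j(c):=\int\frac{|\alpha_j(v)|^2-c_j^2|\beta_j(v)|^2}{p(v)}\,\mathrm dv.$$
Both $\alpha_j$ and $p$ depend continuously on $c$, so $\Psi_j$ is continuous on $[0,\varepsilon]^{2n}$. It is non-negative on the face $c_j=0$. On the face $c_j=\varepsilon$, (7) gives
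$$\Psi_j(c)\le2^n\cdot16n^2\delta^2(3/2)^{2n-2}-(2/3)^n\varepsilon^{2n}.$$
Fix $\delta>0$ so small that the right-hand side is negative.

The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $j$, its $j$th coordinate is non-negative on one of the two $j$th faces and non-positive on the other (Kulpa [9]). We can therefore choose $c$ with $\Psi_1(c)=\cdots=\Psi_{2n}(c)=0$. This proves part 4.

Finally, $\alpha_1\not\equiv0$, because it contains the term from $(1,0,\dots,0)$. Hence $\Psi_1(c)=0$ forces $c_1>0$. For $k>n$, the tuple $(b_{11},\dots,b_{1n},-1,0,\dots,0)$ has sum zero, and its coefficient products for $g_n^\pm$ are $\pm c_1\varepsilon^{n-1}\delta$. These differ, so (F1) completes the proof of part 2. □

**Proof of Theorem 2.** For $1\le i<j\le3$, let
$$g_{ij}(t)=1+\tfrac14\cos(2\pi it)+\tfrac14\cos(2\pi jt).$$
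Let $\Omega$ be the set consisting of the following polynomials:

- $g_{12}$;
- $g_{13}$ and $g_{23}$, if $1\in S$;
- $g_k^+$ and $g_k^-$, for each $k\in S$ with $k\ge2$.

Every member of $\Omega$ has non-zero coefficients at two or more of the frequencies $1,2,3$. Any two members therefore share one of these frequencies.

We rotate the polynomials to remove unwanted matches. For $s\in\Omega$, put $f_s(z)=s(z-\phi_s)$, where the $\phi_s$ are independent and uniform on $\mathbb T$. Given $s,t,s',t'\in\Omega$, choose $l\in\{1,2,3\}$ with $\hat s(l)\hat t(-l)\ne0$. The equation
$$\hat f_s(l)\hat f_t(-l)=\hat f_{s'}(l)\hat f_{t'}(-l)\tag{8}$$
holds for at most one value of $l(\phi_s-\phi_t-\phi_{s'}+\phi_{t'})\in\mathbb T$. This random variable is uniform unless
$$(s,t)=(s',t'),\qquad\text{or}\qquad s=t\ \text{ and }\ s'=t'.\tag{9}$$
There are countably many quadruples, so we can fix the rotations in such a way that (8) always implies (9). Define $\mu$ by (3), with any positive weights.

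We now identify the matched pairs. Let $n\ge2$, and suppose that $\sigma,\tau\in\Omega^n$ are matched, with $\sigma_i\ne\tau_i$ for some $i$. For each $j\ne i$, (F1) gives (8) for the quadruple $(\sigma_i,\sigma_j,\tau_i,\tau_j)$. By (9), $\sigma_j=\sigma_i$ and $\tau_j=\tau_i$. Thus $\sigma$ and $\tau$ are constant tuples, with distinct values $s$ and $t$, say.

Applying (F1) to $(l,-l,0,\dots,0)$ shows that $|\hat s(l)|=|\hat t(l)|$ for all $l$. The three polynomials $g_{ij}$ have different spectra, and their largest non-constant coefficient is $1/8$. Part 1 of Lemma 2 then implies that $\{s,t\}=\{g_k^+,g_k^-\}$ for some $k\in S$. For a constant tuple, rotation only multiplies $a_\sigma(l,\cdot)$ by $e(-l\phi_s)$. It affects neither matching nor $|\hat r_{\sigma\tau}|$. By part 2 of Lemma 2, we reach the following conclusion.

> For $n\ge2$, the matched pairs with $\sigma\ne\tau$ are exactly the pairs of constant tuples with values $g_k^+$ and $g_k^-$, in either order, where $k\in S$ and $k\ge n$.

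*Suppose that $n\in S$.* If $n\ge2$, let $r\in\mathcal K_n$ come from the constant tuples with values $g_n^+$ and $g_n^-$. Let $r'\in\mathcal K_n$ come from the constant tuple with value $g_{12}$, matched with itself. Then $\hat r(l)=0$ for $1\le|l|\le2n$ by Lemma 2, and $\hat r'(l)=0$ for $|l|>2n$ by (F2). Hence $r*r'\equiv1$.

If $n=1$, then $\hat r_{st}(l)=\hat f_s(l)\hat f_t(-l)$. The densities $r$ and $r'$ of the pairs $(g_{12},g_{13})$ and $(g_{23},g_{23})$ have no non-zero frequency in common, so again $r*r'\equiv1$. In both cases, $\rho_n^{*2}$ is non-singular by Theorem 4, and Proposition 1 gives part 1.

*Suppose that $n\notin S$.* We claim that $\hat r(1)\ne0$ for every $r\in\mathcal K_n$. There are three cases.

- If $n=1$, then $g_{23}\notin\Omega$, so $\hat f_s(1)\ne0$ for every $s$.
- If $n\ge2$ and $\sigma\ne\tau$, then the pair comes from $g_k^\pm$ with $k\in S$ and $k\ge n$. Since $n\notin S$, we have $n<k$, and part 3 of Lemma 2 applies.
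- If $n\ge2$ and $\sigma=\tau$, we use (F2). The tuple $(1,0,\dots,0)$ works unless $\sigma_1=g_{23}$. In that case, one of $(3,-2,0,\dots,0)$ and $(-2,3,0,\dots,0)$ works.

It follows that no finite convolution of members of $\mathcal K_n$ is uniform. Theorem 4 and Proposition 1 give part 2. They also give part 3, since $\rho_n$ has no atoms for any $n$.

It remains to check the properties of $\mu$. No $f_s$ is uniform, so Lemma 1 shows that $\mu$ is singular and has support $[0,1]$. The argument so far allows any integers $q_k\ge2^k$. Choose them so that $\omega(h)\ge(3/2)^{k-1}$ whenever $h\le1/N_{k-1}$.

Since $f_s\le3/2$, each interval $[j/N_k,(j+1)/N_k)$ has $\mu$-measure at most $(3/2)^k/N_k$. If $1/N_k<h\le1/N_{k-1}$, then $[z,z+h]$ meets at most $hN_k+2\le3hN_k$ such intervals. Its measure is therefore at most $3h(3/2)^k\le5h\,\omega(h)$, which is (1). □

We now show that this behaviour is impossible once the condition of Theorem 1 holds for a single observation. The next proposition is a variant, for improper priors and arbitrary starting points, of the ergodicity result of [1] quoted in Section 1.

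**Proposition 3.** *Consider any model and prior with $1\in S_{\rm all}$. Then $n\in S_{\rm some}$ if and only if there is no essential splitting at sample size $n$. In particular, $S_{\rm some}$ is an initial segment.*

**Proof.** Fix any posterior $Q=Q_n$, and let $R$ be the associated version.

Suppose that $(A,C)$ is an essential splitting, and let $\nu_C$ be the restriction of $\nu$ to $C$. The measure $\nu_CR$ is at most $\nu R=\nu$, and it is carried by $C$ because of (2). Hence $\nu_CR^m\le\nu_C$ for all $m$. So $\overline C$ is inaccessible from almost every point of $C$, and $R$ is not $\nu$-irreducible.

Conversely, suppose that there is no essential splitting at sample size $n$. We first find an absolutely continuous component in the posterior. No $P(\cdot|\theta)$ is singular with respect to $M_1$, since otherwise there would be a splitting at sample size $1$ with $C=\{\theta\}$. Let $\lambda(x|\theta)$ be a jointly measurable density of the $M_1$-absolutely continuous part of $P(\cdot|\theta)$. The measure
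$$\prod_{i=1}^n\lambda(x_i|\theta)\,M_1(\mathrm dx_1)\cdots M_1(\mathrm dx_n)\,\nu(\mathrm d\theta)$$
is non-zero and is at most $Q(\mathrm d\theta|x)M_n(\mathrm dx)$. Disintegrate it as $u(x)Q'(\mathrm d\theta|x)M_n(\mathrm dx)$, where $Q'(\cdot|x)\ll\nu$ is a probability measure. Then $u(x)Q'(\cdot|x)\le Q(\cdot|x)$ for $M_n$-a.e. $x$.

There is thus a set $G$ with $M_n(G)>0$ such that, for $x\in G$, $Q(\cdot|x)$ is not singular with respect to $\nu$. The set $B_0=\{\theta:P_n(G|\theta)>0\}$ has positive $\nu$-measure. For $\theta\in B_0$, the measure $R(\theta,\cdot)$ is not carried by any $\nu$-null set.

Next we use the argument from the proofs of Theorems 3 and 4 in [6]. For a set $B$ with $\nu(B)>0$, define
$$C_B=\{\theta\notin B:R^m(\theta,B)=0\text{ for all }m\},\qquad A_B=\{x:Q(C_B|x)=1\}.$$
The chain cannot leave $C_B$, so $P_n(A_B|\theta)=1$ for all $\theta\in C_B$. By reversibility, $P_n(A_B|\theta)\le R(\theta,C_B)=0$ for almost every $\theta\notin C_B$. There is no essential splitting, so $\nu(C_B)=0$.

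It follows that every set of positive measure is accessible from every point of $B_0$, and hence from every point outside $C:=C_{B_0}$. Put $A=A_{B_0}$, and note that $M_n(A)\le\nu(C)=0$. For $x\in A$, replace $Q(\cdot|x)$ by a probability measure $\nu'\approx\nu$, and call the resulting version $\tilde R$.

If $\theta\in C$, then $\tilde R(\theta,\cdot)=\nu'$. For all $\theta$ and $B$, we have $\tilde R(\theta,B)\ge R(\theta,B\setminus C)$. Since the original chain cannot leave $C$, this gives $\tilde R^m(\theta,B)\ge R^m(\theta,B\setminus C)$. When $\theta\notin C$ and $\nu(B)>0$, the right-hand side is positive for some $m$. Hence $\tilde R$ is $\nu$-irreducible.

The last assertion holds because an essential splitting persists when the sample size increases. □

If $S_{\rm all}$ is non-empty, then it is an initial segment containing $1$. Proposition 3 thus proves the necessity half of Theorem 3.

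## 4. Examples

The first example concerns location families. The second supplies the remaining cases of Theorem 3.

**Example 1.** Let $X_i=\theta+Z_i$, with any error law $\mu$ on $\mathbb R$ and with Lebesgue prior. Suppose first that $\mu\ge g(z)\,\mathrm dz$ for some $g\ge0$ with positive integral. Then $P_n(\mathrm dx|\theta)\ge\prod_ig(x_i-\theta)\,\mathrm dx$. By continuity of translation in $L^1$, there is an $\eta>0$ such that $P_n(\cdot|\theta)$ and $P_n(\cdot|\theta')$ are not mutually singular when $|\theta-\theta'|<\eta$.

If $(A,C)$ were a splitting, then almost every point within distance $\eta$ of any given point of $C$ would lie in $C$. Iterating gives $\nu(\overline C)=0$, a contradiction. Hence $S_{\rm all}=S_{\rm some}=\mathbb N$. This extends the argument given for uniform errors in Example 1 of [6]. It shows that singular errors are unavoidable in Theorem 2 when $S\ne\mathbb N$.

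Suppose instead that $\mu$ is carried by a null set $A$. Since $M_1(A)=0$, the pair $(A,\{0\})$ is a splitting, and $S_{\rm all}=\emptyset$. The models of Theorem 2 therefore realize every pair $(\emptyset,S_1)$ in Theorem 3.

These models also yield unusual Gibbs samplers. Take $\mu$ from Theorem 2 and give $\theta$ a standard normal prior. Reweighting the posterior of Section 2 by the normal density gives a version of the new posterior. Consider the sampler that alternately draws $(X_1,\dots,X_n)$ given $\theta$ and $\theta$ given $(X_1,\dots,X_n)$. The $m$-step laws of its $\theta$-chain are equivalent to those of the random walk.

If $n\in S$, this chain is irreducible. It is also aperiodic, because its Markov operator is self-adjoint and non-negative definite. It therefore converges to the prior in total variation from almost every starting point (Tierney [10], Theorem 1). If $n\notin S$, its law is singular with respect to the prior at every step and from every starting point.

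**Example 2.** Fix integers $1\le a\le b$. The parameter is either an isolated point $*$ or a triple $(s,g,h)$, where $s\in\mathbb Z$ and $g$ and $h$ are real polynomials of degrees less than $b$ and $a$, respectively. The prior is counting measure in $s$, times independent standard normal laws for the coefficients of $g$ and $h$. It gives no mass to $*$.

The sample space is the disjoint union of $\mathbb Z$ and two copies of $\mathbb Z\times\mathbb R^2$. Given $(s,g,h)$, let $U$ be standard normal and let $K$ be independent and uniform on $\{s,s+1\}$. An observation is of one of three kinds, each with probability $1/3$:
$$s,\qquad(K,\,U,\,sU^b+g(U)),\qquad(s,\,U,\,h(U)).$$
Given $*$, the observation is of the third kind and equals $(0,U,U')$, where $U$ and $U'$ are independent standard normal variables. The marginal $M_1$ is finite on each set with a fixed integer coordinate, so it is $\sigma$-finite.

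If $n>b$, the sample almost surely determines $s$. Either $s$ is displayed, or all the observations are of the second kind and $s$ is found by interpolation. There is thus an essential splitting with $C=\{s=0\}\cup\{*\}$.

Now let $n\le b$, and suppose that $(A,C)$ is a splitting in which $C$ contains a triple with first coordinate $s$. The sample $(s,\dots,s)$ of the first kind must then belong to $A$. Consequently, almost every triple with first coordinate $s$ belongs to $C$.

For $k\in\{s,s+1\}$, the samples of the second kind whose integer coordinates all equal $k$ form a copy of $\mathbb R^{2n}$. Fix the first coordinate of the parameter at $k-1$ or at $k$, and average $P_n$ over $(g,h)$. The values of $g$ at $n\le b$ distinct points have a positive joint density, so the resulting measure on this copy is equivalent to Lebesgue measure. Hence $A$ contains almost all of the copy, and $C$ contains triples with first coordinates $s-1$ and $s+1$. Induction gives $\nu(\overline C)=0$, a contradiction.

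For $n\le b$, a splitting must therefore have $C=\{*\}$, and one exists exactly when $P_n(\cdot|*)\perp M_n$. The samples of the third kind with all integer coordinates zero form a copy of $\mathbb R^{2n}$, on which $P_n(\cdot|*)$ is equivalent to Lebesgue measure. On this copy, $M_n$ is equivalent to Lebesgue measure if $n\le a$. It is singular if $n>a$, because the $n$ points then lie on the graph of a polynomial of degree less than $a$.

Theorem 1 and Proposition 3 now give
$$S_{\rm all}=\{1,\dots,a\},\qquad S_{\rm some}=\{1,\dots,b\}.$$
To obtain $S_{\rm some}=\mathbb N$, delete $g$ and let an observation of the second kind be $K$ alone. To obtain $S_{\rm all}=\mathbb N$ as well, also delete $h$, the point $*$ and the third kind of observation. The same argument applies in both cases. Every pair of non-empty nested initial segments therefore occurs, and the proof of Theorem 3 is complete.

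## Appendix: On the measures $\Lambda_F$

We prove Lemma 1. A *cube of generation $K$* is a half-open cube of the grid of mesh $1/N_K$ in $\mathbb T^d$. Finite unions of such cubes form an algebra that generates the Borel sets. An inequality $\Lambda\le c\Lambda'$ between finite measures can therefore be checked on cubes.

Almost surely, no coordinate of $\lfloor q_kU_k\rfloor$ is eventually equal to $q_k-1$. These vectors are thus the digits of the sum in Definition 2. If $I$ is a cube of generation $K$ and $z\in I$, it follows that
$$\Lambda_F(I)=\prod_{k=1}^K\int_{J_k}F,\tag{10}$$
where $J_k$ is the cell of the grid of mesh $1/q_k$ that contains $N_{k-1}z\bmod1$. Since $\log F$ is Lipschitz and $\sum_k1/q_k<\infty$, we obtain
$$\Lambda_F(I)\asymp N_K^{-d}\prod_{k=1}^KF(N_{k-1}z).\tag{11}$$
Here $\asymp$ means that the ratio is bounded above and below by positive constants that do not depend on $K$, $I$ or $z$. For each fixed $c$, (11) remains valid when $z$ is merely within distance $c/N_K$ of $I$. Indeed, $N_{k-1}/N_K\le1/q_k$ for $k\le K$.

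*Part 1.* By (10), every cube has positive mass, and a cube of generation $K$ has mass at most $(\max F)^K/N_K^d$, which tends to zero. Formula (10) also shows that $F\equiv1$ gives Lebesgue measure. If $z$ is the sum in Definition 2, then $N_{k-1}z\bmod1$ and $U_k$ lie in the same cell of mesh $1/q_k$. For each continuous $\psi$ on $\mathbb T^d$, the strong law of large numbers therefore gives
$$\frac1K\sum_{k=1}^K\psi(N_{k-1}z)\longrightarrow\int\psi F\qquad\text{for }\Lambda_F\text{-a.e. }z.$$
When $F\ne G$, the choice $\psi=F-G$ gives different limits under $\Lambda_F$ and $\Lambda_G$.

*Part 2.* This is immediate from Definition 2.

*Part 3.* Put $G=F\circ L^{-1}$. Let $I$ be a cube of generation $K$, take $y\in I$ and set $z=L^{-1}y$. The set $L^{-1}I$ lies within distance $c/N_K$ of $z$, where $c$ depends only on $L$. It therefore meets a bounded number of cubes of generation $K$. By (11),
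$$\Lambda_F(L^{-1}I)\le c'N_K^{-d}\prod_{k=1}^KF(N_{k-1}z)=c'N_K^{-d}\prod_{k=1}^KG(N_{k-1}y)\le c''\Lambda_G(I).$$
The reverse inequality follows by applying the same argument to $L^{-1}$ and $G$.

*Part 4.* The measure $\Lambda_F\otimes\Lambda_G$ is associated with the density $F(z)G(z')$. Apply part 3 to the map $(z,z')\mapsto(z+z',z')$, and then apply part 2.

*Part 5.* Under $\Lambda_F$, the digits of $Y$ are conditionally independent given $V$, and the conditional law of the $k$th depends only on the $k$th digit of $V$. The same holds under $\Lambda_G$. Hence, under $\Lambda_F\bowtie\Lambda_G$, the digit vectors of $(Y,Y',V)$ are independent across $k$. The probability that the $k$th of them equals $q_k(y,y',v)$, where $(y,y',v)$ is a grid point, is
$$\frac{q_k^{-d}F(y,v)\cdot q_k^{-d}G(y',v)}{q_k^{-(d-1)}p(v)}\exp(O(1/q_k))=q_k^{-(d+1)}E(y,y',v)\exp(O(1/q_k)).$$
The error term is uniform over grid points. The corresponding probability under $\Lambda_E$ has the same form. Since $\sum_k1/q_k<\infty$, the two measures are uniformly comparable on cubes, and so they are equivalent. □
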